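# Fractional Sampling of Gaussian Sources with Memory: A Sharp Threshold for the Optimality of Contiguous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lossy computing problem of Liu, Simeone and Erkip, an encoder measures prescribed fractions of the samples of two memoryless sources, and nothing is lost by measuring contiguous blocks. This paper studies how far that property extends to jointly stationary Gaussian sources. The decoder wants a weighted sum $T$ under quadratic distortion, and the measured positions are arbitrary but fixed in advance.

Suppose that the spectrum of $T$ is at most $M$, and that its part not predictable from the source with the larger budget is at least $\nu>0$. At reverse water-filling levels of at least $2M^2/(2M+\nu)$, which correspond to low rates, one block with maximal overlap is shown to be optimal among all sampling patterns. This gives the distortion-rate function in closed form. For $\nu<M$ the threshold is sharp. At every lower level the formula fails for some source in the class, and evaluating the optimum to inverse-polynomial accuracy is NP-hard when covariance lags are written in binary.

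The distortion-rate function is also found for a Gauss–Markov source with correlation $r$, at rates of at least $\frac12\log_2\frac{1+r^2}{(1-r)^2}$ bits per measured sample. At these rates, time sharing between uniform decimations is optimal, while evenly interleaving two different spacings is not.

## I. Introduction

A sensor that pays for every measurement must decide when to measure, as well as how to compress what it has measured. Liu, Simeone and Erkip [1] model this decision by allowing an encoder to observe only a fraction $\theta_k$ of the samples of source $S_k$, $k=1,2$, while a decoder reconstructs a function $T$ of the two sources. Their sources are memoryless, so the measured samples can be moved into contiguous blocks and only the overlap of the blocks matters. For the sum of two Gaussian sources, they find that the overlap should be maximal at low rates, and at all rates if the correlation is not positive. They leave sources with memory as an open direction.

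With memory, the positions of the samples matter. Suppose that half of the samples of one source can be measured. Measuring every other sample gives the encoder information about the whole sequence. Measuring the first half reveals almost nothing about the second, but yields samples that are more strongly correlated and hence cheaper to describe. The better choice depends on the link rate, and a converse must also account for every irregular pattern.

Earlier work on sampling and compression of sources with memory mostly fixes the pattern or enlarges the class of samplers. The distortion-rate function under uniform sampling or decimation is given in [2] for stationary Gaussian sources and in [3] for the Wiener process. References [4], [5] give a lower bound that covers nonuniform sampling. That bound also permits linear filtering before sampling, and at low rates it generally reduces to the distortion-rate function with no sampling constraint. Sampling of a subset of the components of a memoryless vector source is studied in [6], [7]. In particular, [7, Example 2] shows that equal spacing is best for a Gauss–Markov field at unlimited rate, and notes that this does not persist at all distortion levels. To our knowledge, a matching converse over all pointwise sampling patterns was not available at finite rate for the stationary sources treated here.

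The contributions are as follows. Sections II and III formulate the problem and reduce it to a trace maximization. Section IV treats Gaussian sources with arbitrary memory, under the two spectral bounds stated in the abstract. It proves that the low-rate solution of [1] cannot be improved by any pattern at water levels above an explicit threshold (Proposition 1), and that the problem is NP-hard at every level below it (Proposition 2). For a non-white $T$ and a budget below one, that solution can always be improved from half a bit per measured sample onward (Proposition 3). Full overlap remains optimal at all rates for the sum of sources with equal spectra, equal budgets and a nonpositive cross-spectrum (Proposition 4). Section V solves the Gauss–Markov case above an explicit rate (Propositions 5 and 6).

The proofs borrow several ideas. The main trace inequality is of Berezin type [8], and one of its steps is the Birman–Schwinger principle [9]. The operator that appears in it is that of the Falicov–Kimball model, where segregation into one region was proved in [10] for nearest-neighbor hopping and strong repulsion. Encoding a graph in a set of distinct differences is an idea used for circulant graphs in [11].

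## II. System Model

Let $(S_{1,i},S_{2,i})_{i\in\mathbb Z}$ be zero-mean, jointly stationary and Gaussian, with bounded spectral densities $K_{11},K_{22}$ and cross-spectral density $K_{12}$. The decoder wants $T_i=w_1S_{1,i}+w_2S_{2,i}$, which has spectral density $K_T$ and variance $\sigma^2>0$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, and $\hat x$ for the Fourier transform of a finitely supported sequence $x$. Rates are in nats unless stated otherwise.

*Definition 1:* A *sampling pattern* of length $n$ for the budget $(\theta_1,\theta_2)$ is a pair $A=(A_1,A_2)$ of subsets of $\{1,\dots,n\}$ with $|A_k|\le n\theta_k$. A code of rate $R$ consists of a pattern, an encoder that maps $(S_{1,A_1},S_{2,A_2})$ to one of at most $e^{nR}$ messages, and a decoder that maps the message to $\hat T^n$. Its distortion is $\frac1nE\|T^n-\hat T^n\|^2$.

*Definition 2:* The *distortion-rate function* $D(R,\theta_1,\theta_2)$ is the infimum of the distortion levels that codes of rate $R$ can meet for all sufficiently large $n$. We write $D^{s}(R,\theta)$ for the same function in the *single-source* problem, where the encoder measures a fraction $\theta$ of the samples of $T$ itself.

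As in [1], the pattern is chosen before the sources are observed. By time sharing, both functions are jointly convex in the rate and the budget.

## III. Rate-Distortion Trade-Off for Arbitrary Patterns

For a water level $\lambda>0$, define
$$
g(v)=\max_{x\ge0}\,\{v(1-e^{-2x})-2\lambda x\}=
\begin{cases}v-\lambda-\lambda\ln(v/\lambda),&v>\lambda,\\ 0,&v\le\lambda.\end{cases}\tag{1}
$$
This function is convex, nondecreasing and 1-Lipschitz. Let $C_A$ be the covariance matrix of $E[T^n\mid S_{1,A_1},S_{2,A_2}]$, with eigenvalues $v_1\ge\dots\ge v_n$, and put $G(A)=\sum_jg(v_j)$. Measuring more samples increases $C_A$ in the semidefinite order, so it cannot decrease $G(A)$. Finally, let
$$
\Gamma(\lambda,\theta_1,\theta_2)=\sup_{R\ge0}\,\{\sigma^2-D(R,\theta_1,\theta_2)-2\lambda R\},\tag{2}
$$
and define $\Gamma^s(\lambda,\theta)$ in the same way. By convexity, $\Gamma$ determines $D$ and is concave in the budget.

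**Lemma 1.** Every code with pattern $A$, rate $R$ and distortion $D$ satisfies
$$
D\ge\sigma^2-G(A)/n-2\lambda R.\tag{3}
$$
Conversely, there are codes with pattern $A$, rate $\frac1{2n}\sum_j\ln^+(v_j/\lambda)$ and distortion at most $\sigma^2-\frac1n\sum_j(v_j-\lambda)^++o(1)$, uniformly in $A$. Moreover,
$$
\Gamma(\lambda,\theta_1,\theta_2)=\lim_{n\to\infty}\frac1n\max_AG(A)=\sup_n\frac1n\max_AG(A).\tag{4}
$$

*Proof:* By orthogonality, $nD$ equals $n\sigma^2-\operatorname{tr}C_A$ plus the squared error in reproducing the conditional mean. The converse for Gaussian vectors [12] and (1) then give (3).

For achievability, diagonalize $C_A$, whose eigenvalues are uniformly bounded. Partition their range above $\lambda$ into finitely many short intervals. Normalize the components in each interval and compress them with a memoryless Gaussian code, at the rate corresponding to the lower endpoint. Groups of fewer than $\sqrt n$ components may be discarded. Refining the partition gives the claimed performance.

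A code can be reused on consecutive blocks, so these two statements give the limit in (4). When patterns are concatenated, the diagonal blocks of the new matrix $C_A$ dominate the old matrices. Deleting the off-diagonal blocks cannot increase the trace of a convex function. Hence $G$ is superadditive, and the limit is also the supremum. ∎

From now on, assume that $\theta_1>0$, and that either $\theta_1\le\theta_2$ or $w_2=0$. The encoder can then compute $T$ on one block of $n\theta_1$ samples and describe only that block. This achieves
$$
D_{\rm blk}(R)=(1-\theta_1)\sigma^2+\theta_1D_T(R/\theta_1).\tag{5}
$$
Here $D_T$ is the ordinary distortion-rate function of $T$. It takes the value $\langle\min(K_T,\lambda)\rangle$, with slope $-2\lambda$, at the rate $R_T(\lambda)=\frac12\langle\ln^+(K_T/\lambda)\rangle$ [12]. For memoryless sources, (5) is the low-rate expression in [1, Propositions 1, 4 and 5].

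At any rate $R=\theta_1R_T(\lambda)>0$, we have
$$
D(R,\theta_1,\theta_2)=D_{\rm blk}(R)\quad\Longleftrightarrow\quad\Gamma(\lambda,\theta_1,\theta_2)=\theta_1\langle g(K_T)\rangle.\tag{6}
$$
Indeed, substituting $D_{\rm blk}$ in (2) gives $\theta_1\langle g(K_T)\rangle$, with the supremum attained at this $R$. This proves the implication from right to left. For the other direction, a convex function that lies below $D_{\rm blk}$ and touches it at $R$ has the same tangent there.

## IV. Sources with Arbitrary Memory

Let $N=w_1^2(K_{11}-|K_{12}|^2/K_{22})$, where the quotient is read as zero if $K_{22}=0$. This is the spectrum of the error in estimating $T$ from the whole of $S_2$. For $0<\nu\le M$, let $\mathcal S(M,\nu)$ be the class of sources and weights for which $K_T\le M$ and $N\ge\nu$ almost everywhere. Define
$$
\lambda_0=\frac{2M^2}{2M+\nu}.\tag{7}
$$

### A. Optimality of Contiguous Sampling

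**Proposition 1.** For every source in $\mathcal S(M,\nu)$, every $\lambda\ge\lambda_0$ and every pattern of any length,
$$
G(A)\le|A_1|\,\langle g(K_T)\rangle.\tag{8}
$$
Consequently,
$$
D(R,\theta_1,\theta_2)=(1-\theta_1)\sigma^2+\theta_1D_T(R/\theta_1)\qquad\text{for }0\le R\le\theta_1R_T(\lambda_0).\tag{9}
$$

*Proof:* See Appendix A. ∎

No smoothness or unimodality of the spectrum is needed. Taking $M=\operatorname{ess\,sup}K_T$ shows that the range of rates in (9) has positive length whenever $N$ is bounded away from zero. The range ends at or below $\frac12\log_2\frac32\approx0.29$ bit per measured sample, and it is much shorter for strongly colored sources.

For $\theta_1<1$ and $R>0$, the right-hand side of (9) is strictly larger than $D_T(R)$, because $D_T$ is strictly convex. Thus the absence of a sampling penalty at low rates, found in [5] for samplers with filters, does not carry over to pointwise sampling.

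### B. Below the Threshold

In the next result, a source is specified by listing its finitely many nonzero covariances, with rational values and with lags written in binary.

**Proposition 2.** Fix $0<\nu<M$ and $0<\lambda<\lambda_0$. Let $T=S_1+S_2$ and $(\theta_1,\theta_2)=(1/2,1)$.

1. Some source in $\mathcal S(M,\nu)$ has $D(R,1/2,1)<D_{\rm blk}(R)$ at $R=R_T(\lambda)/2$.
2. Let $M,\nu,\lambda$ be rational. Unless P = NP, no algorithm computes $\Gamma(\lambda,1/2,1)$ to within $\epsilon$ for all sources in $\mathcal S(M,\nu)$ in time polynomial in the input length and $1/\epsilon$. The same holds for $D(R,1/2,1)$, with $R$ part of the input.

*Proof:* See Appendix B. ∎

The constant (7) therefore cannot be lowered for any pair $\nu<M$. It is also a computational threshold. For $\lambda\ge\lambda_0$, the value of $\Gamma$ is the one-dimensional integral in (6), which can be estimated efficiently by drawing $\omega$ at random. For $\lambda<\lambda_0$, the choice of pattern contains the maximum cut problem.

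Proposition 2 concerns the worst source in a class. The next result applies to each individual source.

**Proposition 3.** Let $\theta_1<1$. Then $D(R,\theta_1,\theta_2)<D_{\rm blk}(R)$ in each of the following cases.

1. $K_T$ is not almost everywhere constant, and $R/\theta_1$ is at least half a bit.
2. $\langle1/K_T\rangle=\infty$ and $R>0$.

*Proof:* See Appendix C. ∎

A single source corresponds to $S_2=0$ and $N=K_T$. A Lipschitz spectrum with a zero has $\langle1/K_T\rangle=\infty$. Hence, for a single source with a Lipschitz spectrum and $0<\theta<1$, contiguous sampling is optimal at some positive rate if and only if the spectrum has no zero.

### C. Nonpositive Correlation

The optimality of full overlap in [1, Proposition 4] extends to arbitrary memory when the budgets are equal.

**Proposition 4.** Let $T=S_1+S_2$ and $K_{11}=K_{22}$, and let $K_{12}$ be real and nonpositive. Then $D(R,\theta,\theta)=D^s(R,\theta)$ for all $R$ and $\theta$. In particular, nothing is lost by taking $A_1=A_2$.

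*Proof:* Represent the sources as $S_1=X_1+Z$ and $S_2=X_2-Z$. Here $X_1,X_2,Z$ are independent Gaussian processes, with spectra $K_{11}+K_{12}$, $K_{11}+K_{12}$ and $-K_{12}$. Then $T=X_1+X_2$, and each $\sqrt2X_k$ has the law of $T$.

Revealing $Z$ to the encoder gives $C_A\preceq(C^s_{A_1}+C^s_{A_2})/2$, where $C^s$ denotes the matrix for the single-source problem. Since $\operatorname{tr}g(\cdot)$ is monotone and convex, (4) gives $\Gamma(\lambda,\theta,\theta)\le\Gamma^s(\lambda,\theta)$. Taking $A_1=A_2$ gives the reverse inequality. ∎

## V. Gauss–Markov Sources

We now consider a single source with $E[T_iT_j]=r^{|i-j|}$, where $0<r<1$. By Proposition 4, the distortion-rate function below also covers the sum of two such sources with equal budgets and cross-covariance $\rho r^{|i-j|}$, $-1<\rho\le0$, after multiplication by $2(1+\rho)$.

### A. Distortion-Rate Function

Let $c=(1+r^2)/(1-r^2)$. For a gap of $k\ge1$ between consecutive measured positions, define
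$$
b_k=\frac{2kr^k}{1-r^{2k}},\qquad s_k=c-r^kb_k,\qquad
p_k=\Big(\frac{1-r^k}{2}\sqrt{c+b_k}+\frac{1+r^k}{2}\sqrt{c-b_k}\Big)^2 .
$$
The sequence $b_k$ is strictly decreasing, $c-b_1=(1-r)/(1+r)$, and $c-b_k<p_k\le s_k\le c$. For $0<\theta\le1$, let
$$
D_*(R,\theta)=\min_{\kappa}\,\{1-\theta E[s_\kappa]+\theta\lambda_\kappa\},\qquad
\lambda_\kappa=\exp\big(E[\ln p_\kappa]-2R/\theta\big).\tag{10}
$$
The minimum is over positive integer random variables $\kappa$ with $E[\kappa]\le1/\theta$. It is attained because this set of laws is weakly compact.

**Proposition 5.** For all $R\ge0$, we have $D^s(R,\theta)\ge D_*(R,\theta)$. Equality holds if some minimizer in (10) satisfies $\lambda_\kappa\le c-b_k$ for all $k$ in its support. In particular, equality holds for every $\theta$ when
$$
\frac R\theta\ge\frac12\ln\frac{1+r^2}{(1-r)^2}.\tag{11}
$$
In these cases the optimum is achieved by measuring every $k$th sample during a fraction $\theta k\Pr(\kappa=k)$ of the time, and measuring nothing in the remaining time.

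**Proposition 6.** Suppose that $D^s(R,\theta)=D_*(R,\theta)$. Consider rate-$R$ codes whose patterns have density tending to $\theta$. Suppose that, for some $k\ne l$ and $\delta>0$, a gap $k$ is followed by a gap $l$ at least $\delta n$ times. Then the limit inferior of their distortions is strictly larger than $D^s(R,\theta)$.

*Proof:* Both propositions are proved in Appendix D. ∎

When $1/\theta$ is not an integer, a natural candidate is the most regular pattern $\{\lceil j/\theta\rceil\}$, which is optimal in other scheduling problems [13]. Under (11), Proposition 6 rules it out, along with every fixed periodic pattern of density $\theta$. Different spacings should be used in separate long stretches.

### B. Numerical Example

Let $r=1/2$ and $\theta=0.4$, with one bit per measured sample. Take $\kappa$ uniform on $\{2,3\}$, so that $\lambda_\kappa\approx0.336$.

The quantity $s_k-\lambda_\kappa\ln p_k$ is approximately $1.097$, $1.333$, $1.440$ and $1.478$ for $k=1,\dots,4$, and it is below $1.57$ for $k\ge5$. It therefore lies on or below the increasing line through its values at 2 and 3. This is the optimality condition for the convex problem (10).

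Since $\lambda_\kappa\le c-b_2=0.6$, Proposition 5 gives $D^s\approx0.540$, even though (11) does not hold. Contiguous sampling gives $0.675$. The discrete-time form of the lower bound of [5], which is reverse water-filling over the best fraction $\theta$ of the frequencies, gives approximately $0.440$.

## VI. Conclusions

For stationary Gaussian sources in $\mathcal S(M,\nu)$, the contiguous, maximally overlapping strategy of [1] is optimal over all patterns at water levels of at least $2M^2/(2M+\nu)$. When $\nu<M$, no polynomial-time computable formula extends this solution to a lower level over the whole class, unless P = NP. Gauss–Markov sources nevertheless admit an exact solution above the rate (11). Their distortion-rate function at rates not covered by Propositions 1 and 5 remains open.

## Appendix A: Proof of Proposition 1

The eigenvalues of $C_A$ are at most $M$, so (8) is trivial for $\lambda\ge M$. Let $\lambda_0\le\lambda<M$. The condition $\lambda\ge\lambda_0$ is equivalent to
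$$
\lambda\nu\ge2M(M-\lambda),\tag{12}
$$
which implies $M-\lambda<\nu/2$.

*A scalar inequality.* We claim that, for $\lambda<v\le M$ and $0\le K\le M$,
$$
g(K)\ge g(v)+g'(v)\,\frac{\nu(K-v)}{\nu+v-K}.\tag{13}
$$
The denominator is positive. The right-hand side increases with $K$, while the left-hand side is constant for $K\le\lambda$. It thus suffices to consider $K\ge\lambda$.

Put $x=K-v$. The inequality $t-\ln(1+t)\ge t^2/(2\max(1,1+t))$ gives
$$
g(K)-g(v)-g'(v)x=\lambda\Big[\frac xv-\ln\Big(1+\frac xv\Big)\Big]\ge\frac{\lambda x^2}{2vM}.
$$
Since $g'(v)=(v-\lambda)/v$ and $\nu x/(\nu-x)=x+x^2/(\nu-x)$, it remains to show that $\lambda(\nu-x)\ge2M(v-\lambda)$. This follows from (12) and $\lambda x\le2M(M-v)$.

*The cost of an unmeasured sample.* Let $P$ be the coordinate projection onto $A_1$, and let $\psi\in\mathbb R^n$. The error of the conditional mean of $\sum_i\psi_iT_i$ has the form $\sum_i(x_iS_{1,i}+y_iS_{2,i})$, where $x_i=w_1\psi_i$ for $i\notin A_1$. Minimizing over $\hat y$ at each frequency shows that its variance is at least
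$$
\langle N|\hat x|^2\rangle/w_1^2\ \ge\ \nu\|\psi-P\psi\|^2 .
$$
Therefore
$$
\psi^{\mathsf T}C_A\psi\le\langle(K_T-\nu)|\hat\psi|^2\rangle+\nu\|P\psi\|^2.\tag{14}
$$

*Test vectors supported on $A_1$.* Let $v_1,\dots,v_J$ be the eigenvalues of $C_A$ that exceed $\lambda$. For $j\le J$, let $\mathcal V_j$ be the span of the first $j$ eigenvectors, and put $H_j=\nu+v_j-K_T\ge\nu/2$. For nonzero $\psi\in\mathcal V_j$ and $u=P\psi$, (14) gives
$$
0<\langle H_j|\hat\psi|^2\rangle\le\nu\|u\|^2.
$$
In particular, $P\mathcal V_j$ has dimension $j$. By the Cauchy–Schwarz inequality,
$$
\|u\|^4=(u^{\mathsf T}\psi)^2\le\langle|\hat u|^2/H_j\rangle\,\langle H_j|\hat\psi|^2\rangle\le\nu\|u\|^2\langle|\hat u|^2/H_j\rangle .
$$
Since $\nu/H_j-1=(K_T-v_j)/H_j$, we obtain
$$
\Big\langle\frac{K_T-v_j}{\nu+v_j-K_T}\,|\hat u|^2\Big\rangle\ge0\qquad\text{for all }u\in P\mathcal V_j.\tag{15}
$$

Choose unit vectors $u_j\in P\mathcal V_j$ successively, each orthogonal to $u_1,\dots,u_{j-1}$. This is possible because $\dim P\mathcal V_j=j$. Multiply (13), with $v=v_j$ and $K=K_T(\omega)$, by $|\hat u_j|^2$ and integrate. By (15),
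$$
g(v_j)\le\langle g(K_T)|\hat u_j|^2\rangle .
$$
The vectors $u_j$ are orthonormal and supported on $A_1$, so Bessel's inequality gives $\sum_j|\hat u_j(\omega)|^2\le|A_1|$ for every $\omega$. Summing over $j$ proves (8). Equation (9) follows from (4), the achievability of (5), and (6). ∎

## Appendix B: Proof of Proposition 2

We may assume that $\lambda>M-\nu$. Otherwise, replace $\nu$ by a rational number slightly larger than $M-\lambda$. This shrinks the class and preserves both $\nu<M$ and $\lambda\nu<2M(M-\lambda)$.

*The source.* Take a simple graph with vertices $1,\dots,h$, with $q\ge1$ edges and with maximum cut size $\mu$. Computing $\mu$ is NP-hard [14]. Put $B=8q$ and $t_u=B^u$. Assign the lag $t_u-t_v$ to the edge $\{u,v\}$, $u>v$. These lags are distinct.

Let $\delta=\eta/q^3$ and $m=M-2\delta q$, where $\eta>0$ is a small rational constant that depends only on $M,\nu,\lambda$. Let $S_1$ be white with variance $\nu$. Let $S_2$ be independent of $S_1$, with variance $m-\nu$, covariance $\delta$ at each assigned lag, and covariance zero at all other positive lags. Then $M-4\delta q\le K_T\le M$ and $N=\nu$. For small $\eta$, this is a valid source in $\mathcal S(M,\nu)$.

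By monotonicity, we may take $A_2=\{1,\dots,n\}$ and $|A_1|=\lfloor n/2\rfloor$. With $P$ as in Appendix A,
$$
C_A=C_0+\delta F,\qquad C_0=(m-\nu)I+\nu P.
$$
Here $F_{ij}=1$ if $|i-j|$ is an assigned lag, and $F_{ij}=0$ otherwise. In particular, $\|F\|\le2q$.

*Expansion.* The function $g$ is analytic near $M$ and vanishes near $M-\nu$. Apply Cauchy's formula on two fixed small circles around these points, and expand the resolvent of $C_0+\delta F$. The first-order term vanishes because $F$ has zero diagonal. Thus
$$
G(A)=\operatorname{tr}g(C_0)+\frac{\delta^2}2\sum_{i,j}F_{ij}^2\,g'[(C_0)_{ii},(C_0)_{jj}]+O(n\delta^3q^3),
$$
where $g'[\cdot,\cdot]$ is the divided difference of $g'$. The implied constant depends only on $M,\nu,\lambda$.

The divided difference equals $g''(m)$, $g'(m)/\nu$ or $0$, according as two, one or none of $i,j$ lie in $A_1$. Let $\operatorname{cut}(A_1)$ count the unordered pairs with $F_{ij}=1$ that have exactly one element in $A_1$. All but $o(n)$ rows of $F$ contain $2q$ ones, so
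$$
\frac{G(A)}n=\Gamma_0+\delta^2\Delta\,\frac{\operatorname{cut}(A_1)}n+O(\eta\delta^2)+o(1),\tag{16}
$$
where
$$
\Gamma_0=\frac{g(m)+\delta^2qg''(m)}2,\qquad
\Delta=\frac{g'(m)}\nu-\frac{g''(m)}2=\frac{2m(m-\lambda)-\lambda\nu}{2m^2\nu}.
$$
Because $\lambda<\lambda_0$, the coefficient $\Delta$ is bounded below by a positive constant for small $\eta$. A scalar Taylor expansion also gives $\frac12\langle g(K_T)\rangle=\Gamma_0+O(\eta\delta^2)$. Fix $\eta$ so that both $O(\eta\delta^2)$ terms are at most $\delta^2\Delta/8$ in absolute value.

*The largest cut density.* For every integer $i$, the set $\{u:i+t_u\in A_1\}$ defines a cut of the graph. It is nonempty for at most $n+t_h$ values of $i$. Every pair counted in $\operatorname{cut}(A_1)$ corresponds to an edge of one of these cuts. Hence $\operatorname{cut}(A_1)\le(n+t_h)\mu$.

Conversely, let $(x_u)\in\{0,1\}^h$ describe a maximum cut, and put $\phi_0=\sum_ux_u/(2B^u)$. Since $B$ is even,
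$$
\phi_0t_u\in\frac{x_u}2+\Big[0,\frac1{2(B-1)}\Big]\pmod 1.
$$
Choose an irrational $\phi$ so close to $\phi_0$ that $\phi(t_u-t_v)$ is within $1/B$ of $1/2$, modulo one, for each edge of the cut. Take $A_1=\{i:\phi i\bmod1<1/2\}$, and adjust $o(n)$ elements to meet the budget. By equidistribution, each edge of the cut contributes at least $(1-2/B)n-o(n)$ pairs. Thus $\operatorname{cut}(A_1)/n\ge\mu-1/4-o(1)$.

*Conclusion.* Combining these bounds with (4) and (16) gives
$$
\mu-\frac38\le\frac{\Gamma(\lambda,1/2,1)-\Gamma_0}{\delta^2\Delta}\le\mu+\frac18 .
$$
Since $\mu\ge1$, we have $\Gamma(\lambda,1/2,1)>\frac12\langle g(K_T)\rangle$. Part 1 follows from (6).

The source has a description of polynomial length, and $\Gamma_0$ can be evaluated to the required precision in polynomial time. An estimate of $\Gamma$ to within $\delta^2\Delta/10=\Theta(q^{-6})$ determines $\mu$ by rounding. This proves part 2 for $\Gamma$.

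Finally, the supremum in (2) can be restricted to $R\le M/(2\lambda)$. Since $D$ is nonincreasing, restricting it further to a grid of spacing $\epsilon$ changes it by at most $2\lambda\epsilon$. An efficient algorithm for $D$ would therefore give one for $\Gamma$. ∎

## Appendix C: Proof of Proposition 3

Let $R=\theta_1R_T(\lambda)$. The function $\theta\mapsto\Gamma^s(\lambda,\theta)-\theta\langle g(K_T)\rangle$ is concave and vanishes at 0 and 1. If it is positive at one point, it is positive throughout $(0,1)$. Since $\Gamma(\lambda,\theta_1,\theta_2)\ge\Gamma^s(\lambda,\theta_1)$, it suffices by (6) to find one such point.

*Case 1.* Put $V=\langle(K_T-\sigma^2)^2\rangle>0$. Measure only the middle sample of a window of length $2\ell+1$. As $\ell\to\infty$, the only nonzero eigenvalue of $C_A$ tends to $\langle K_T^2\rangle/\sigma^2=\sigma^2+V/\sigma^2$. By (4), it suffices to show that
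$$
g(\sigma^2+V/\sigma^2)>\langle g(K_T)\rangle.\tag{17}
$$

From $\ln^+y\le y/e$ and $R_T(\lambda)\ge\frac12\ln2$, we get $x:=\sigma^2/\lambda\ge e\ln2$. The convex function $3(x-1)-4\ln x$ vanishes at 1 and is positive at $e\ln2$, so it is positive for all $x\ge e\ln 2$. Equivalently,
$$
4g(\sigma^2)>\sigma^2g'(\sigma^2).\tag{18}
$$

The inequality $y-1-\ln y\le(y-1)^2/2$ for $y\ge1$ gives $2gg''\le(g')^2$ on $(\lambda,\infty)$. Hence $\sqrt g$ is concave there. Squaring its tangent at $\sigma^2$ yields
$$
g(K)\le g(\sigma^2)+g'(\sigma^2)(K-\sigma^2)+\frac{g'(\sigma^2)^2}{4g(\sigma^2)}(K-\sigma^2)^2 .
$$
This also holds for $K\le\lambda$, because the right-hand side is a square. Averaging over $K=K_T(\omega)$, and then using (18) and convexity, gives
$$
\langle g(K_T)\rangle<g(\sigma^2)+g'(\sigma^2)V/\sigma^2\le g(\sigma^2+V/\sigma^2).
$$
This is (17).

*Case 2.* By Kolmogorov's interpolation formula [15], the mean square error in estimating $T_0$ from all other samples is $\langle1/K_T\rangle^{-1}=0$. Fix $0<\epsilon<\langle g(K_T)\rangle$. For some $\ell$, the $2\ell$ nearest samples already give error at most $\epsilon$.

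Measure everything except the middle sample of each consecutive window of length $2\ell+1$. Compared with full sampling, each omission lowers $\operatorname{tr}C_A$, and hence $G(A)$, by at most $\epsilon$ on average. With $\delta=1/(2\ell+1)$, (4) gives
$$
\Gamma^s(\lambda,1-\delta)\ge\langle g(K_T)\rangle-\delta\epsilon>(1-\delta)\langle g(K_T)\rangle .\qquad∎
$$

## Appendix D: Proof of Propositions 5 and 6

Let $A$ consist of $L+1$ positions with successive gaps $k_1,\dots,k_L$. Write $r=e^{-\tau}$, $\Sigma=(r^{|i-j|})_{i,j\in A}$ and $Q=\Sigma^{-1}$.

*Reduction to a tridiagonal matrix.* The nonzero eigenvalues of $C_A$ are those of $QB_n$, where $(B_n)_{ij}=\sum_{t=1}^nr^{|i-t|+|t-j|}$. Extending this sum to all integers gives a matrix $B\succeq B_n$ with entries $(c+|i-j|)r^{|i-j|}$. By the Markov property,
$$
\operatorname{tr}Q(B-B_n)=\sum_{t\notin\{1,\dots,n\}}\operatorname{Var}\big(E[T_t\mid T_A]\big)\le\frac{2r^2}{1-r^2}.
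$$
Replacing $B_n$ by $B$ therefore changes each eigenvalue sum in Lemma 1 by $O(1)$. Since $B=c\Sigma-\partial_\tau\Sigma$, we have $QB=W\Sigma$, where $W=cQ+\partial_\tau Q$.

Put $q_j=\tanh(k_j\tau/2)$, $e_j=(x_j+x_{j-1})/2$ and $o_j=(x_j-x_{j-1})/2$. The Markov factorization of the density gives $\det\Sigma=\prod_j(1-r^{2k_j})$ and
$$
x^{\mathsf T}Qx=\frac{x_0^2+x_L^2}2+\sum_{j=1}^L\Big(q_je_j^2+\frac{o_j^2}{q_j}\Big).
$$
As $\partial_\tau q_j=b_{k_j}q_j$, it follows that
$$
x^{\mathsf T}Wx=\frac{c(x_0^2+x_L^2)}2+\sum_{j=1}^L(\alpha_j^2e_j^2+\beta_j^2o_j^2),\tag{19}
$$
where $\alpha_j=\sqrt{(c+b_{k_j})q_j}$ and $\beta_j=\sqrt{(c-b_{k_j})/q_j}$. Taking the expectation for $x\sim\mathcal N(0,\Sigma)$ gives
$$
\operatorname{tr}W\Sigma=c+\sum_js_{k_j}.\tag{20}
$$

*The determinant.* Put $d_j=(\alpha_j^2+\beta_j^2)/2$ and $z_j=\alpha_j\beta_j=(c^2-b_{k_j}^2)^{1/2}$. Eliminate $x_0,x_1,\dots$ in order from (19). The pivots are $(y_{j-1}+d_j)/2$ for $j=1,\dots,L$, followed by $(y_L+c)/2$, where
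$$
y_0=c,\qquad y_j=\frac{d_jy_{j-1}+z_j^2}{y_{j-1}+d_j}.
$$
This recursion satisfies
$$
y_j\pm z_j=\frac{(d_j\pm z_j)(y_{j-1}\pm z_j)}{y_{j-1}+d_j}.\tag{21}
$$

Define $\xi_j=(y_{j-1}-z_j)/(y_{j-1}+z_j)$ and $\chi_j=(d_j-z_j)/(d_j+z_j)\in[0,1)$. Then (21) gives $(y_j-z_j)/(y_j+z_j)=\chi_j\xi_j$. Using $1-\big(\frac{y-z}{y+z}\big)^2=\frac{4yz}{(y+z)^2}$, we can write the $j$th pivot as
$$
\frac{d_j+z_j}2\cdot\frac{y_{j-1}+z_j}{y_j+z_j}=\frac{d_j+z_j}2\sqrt{\frac{y_{j-1}}{y_j}}\;\exp(\epsilon_j),
$$
where
$$
\epsilon_j=\frac12\ln\frac{1-\chi_j^2\xi_j^2}{1-\xi_j^2}\ge\frac{(1-\chi_j^2)\xi_j^2}2\ge0.\tag{22}
$$
The square roots telescope, the last pivot is at least $\sqrt{cy_L}$, and $(1-r^{2k_j})(d_j+z_j)/2=p_{k_j}$. Hence
$$
\ln\det W\Sigma\ge\ln c+\sum_j\ln p_{k_j}+\sum_j\epsilon_j.\tag{23}
$$

*Converse.* For all $v>0$, we have $g(v)\le v-\lambda-\lambda\ln(v/\lambda)$. Thus (20) and (23) give
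$$
G(A)\le\sum_j\Big(s_{k_j}-\lambda-\lambda\ln\frac{p_{k_j}}\lambda\Big)-\lambda\sum_j\epsilon_j+O(1).\tag{24}
$$
Consider any sequence of rate-$R$ codes with $n\to\infty$. Extra samples can be ignored, so we may assume that $L/n\to\theta$. The empirical laws of the gaps have means at most $1/\theta+o(1)$. Every subsequence therefore has a further subsequence along which they converge weakly to the law of some $\kappa$ with $E[\kappa]\le1/\theta$.

The sequences $s_k$ and $\ln p_k$ are bounded. Substituting (24) in (3), with $\lambda=\lambda_\kappa$, shows that the distortion along this subsequence is at least
$$
1-\theta E[s_\kappa]+\theta\lambda_\kappa+\frac{\lambda_\kappa}n\sum_j\epsilon_j-o(1).\tag{25}
$$
This proves $D^s\ge D_*$.

*Achievability.* Suppose that all gaps equal $k$. Then $\xi_j$ decays geometrically and $y_j$ converges to a positive limit, so $\ln\det W\Sigma=L\ln p_k+O(1)$. Moreover, (19) gives $W\succeq(c-b_k)Q$, so all eigenvalues of $W\Sigma$ are at least $c-b_k$. For $\lambda\le c-b_k$, Lemma 1 and (20) yield
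$$
D^s\Big(\frac1{2k}\ln\frac{p_k}\lambda,\ \frac1k\Big)\le1-\frac{s_k-\lambda}k .
$$

Take a minimizer that satisfies the condition of Proposition 5. By Carathéodory's theorem, we may replace it by a law on a finite subset of its support without changing $E[\kappa]$, $E[s_\kappa]$ or $E[\ln p_\kappa]$. Time share the decimations above with $\lambda=\lambda_\kappa$ and weights $\theta k\Pr(\kappa=k)$, which sum to at most one. The resulting budget is $\theta$, the rate is $R$, and the distortion is $D_*(R,\theta)$.

Under (11), every law satisfies $\lambda_\kappa\le ce^{-2R/\theta}\le c-b_1\le c-b_k$. This completes the proof of Proposition 5.

*Strict suboptimality.* Suppose that $(k_j,k_{j+1})=(k,l)$ with $k\ne l$. Then $z_j$ and $z_{j+1}$ are two fixed, distinct positive numbers, and
$$
|\xi_j|+|\xi_{j+1}|\ge\frac{|y_j-z_j|}{y_j+z_j}+\frac{|y_j-z_{j+1}|}{y_j+z_{j+1}}.
$$
The right-hand side has a positive infimum over $y_j>0$. By (22), $\epsilon_j+\epsilon_{j+1}\ge\epsilon_*$ for some $\epsilon_*>0$ that depends only on $r,k,l$.

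Under the hypothesis of Proposition 6, it follows that $\sum_j\epsilon_j\ge\delta n\epsilon_*/2$. Since $\lambda_\kappa\ge(c-b_1)e^{-2R/\theta}$ for every $\kappa$, the bound (25) exceeds $D_*(R,\theta)$ asymptotically by a fixed positive amount. ∎
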